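# Sharp censoring thresholds for the two-sample KONP statistic based on sample-space partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KONP statistic of Gorfine, Schlesinger and Hsu averages chi-squared statistics over intervals generated by pairs of observed failure times. This work asks how much censoring the statistic tolerates. We consider two groups, continuous censoring distributions, and continuous failure distributions supported on the whole half-line. Under the null hypothesis, the statistic is bounded in probability if and only if an explicit integral is finite, and it then has a weighted chi-squared limit. With exponential failure and censoring times, the same in both groups, the threshold is a censoring rate of 75%. If both censoring survival functions vanish like $(\tau-t)^\kappa$ at a finite time $\tau$, then under Lipschitz conditions the threshold is $\kappa=2$. The normalized limit is normal at $\kappa=2$ and a functional of two Poisson processes for $\kappa>2$. Even with its exact null critical value, the test then requires hazard differences of order $n^{-1/2}(\log n)^{1/4}$ and $n^{-3/(2\kappa+2)}$, respectively. Weighting the tables removes the threshold, and we give an asymptotically exact calibration of the weighted statistic.

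**Keywords:** Kaplan–Meier estimator; Local power; Non-proportional hazards; Right censoring; Sample-space partition; Staggered entry.

## 1 Introduction

The logrank test can have little power when hazard functions cross. Gorfine, Schlesinger and Hsu (2020) therefore adapted the sample-space partition test of Heller, Heller and Gorfine (2013) to right-censored data. Each ordered pair of observed failure times $(T_i,T_j)$ defines an interval centered at $T_i$, with $T_j$ as one endpoint. The Kaplan–Meier (KM) masses inside and outside the interval form a $2\times2$ table, and the KONP statistic $Q$ is the average of the table statistics.

Gorfine et al. did not derive the null distribution of $Q$. Their consistency argument treats each table statistic as approximately $\chi^2_1$, which censoring invalidates. Moreover, the endpoint $2T_i-T_j$ may fall where very few subjects remain at risk. It is thus unclear whether $Q$ even stays bounded under the null hypothesis.

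Related limit theorems do not settle this. Without censoring, Pan et al. (2018) obtained a weighted chi-squared limit for the ball divergence, which uses similar partitions without standardizing the tables. With censoring, Koziol and Green (1976) treated a Cramér–von Mises statistic under a restriction on the censoring rate, and Gill (1983) and Chen and Lo (1997) studied the KM estimator on the whole line. The closest general results are those of Fernández and Rivera (2020, 2021), who give sufficient conditions for weighted chi-squared limits of KM V-statistics and kernel logrank statistics. The statistic $Q$ is of neither form, because each table has its own random denominator, which can approach zero. Changes in the type of limit law are known for quadratic functionals of uncensored quantile processes (del Barrio, Giné and Utzet, 2005).

In this work we give a necessary and sufficient condition for the two-sample statistic to be bounded in probability, for continuous distributions and failure times of full support. We evaluate the condition in two standard censoring models. In a smooth model of staggered entry, we also find the limit law and the detectable effect size at and beyond the threshold. Finally, we show that the weight of Pepe and Fleming (1989) removes the threshold. Our power results for $Q$ concern nonrandom critical values, including its exact null quantile.

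## 2 Large-sample behavior of the sample-space partition statistic

### 2.1 Motivation and Notation

The data are independent triples $(T_i,\Delta_i,Y_i)$, $i=1,\ldots,n$. Here $Y_i\in\{1,2\}$ is the group label, $T_i=\min(X_i,C_i)$, $\Delta_i=I(X_i\le C_i)$, and $X_i$ and $C_i$ are independent. Group $k$ has size $n_k$, with $n_k/n\to\pi_k\in(0,1)$, and $\rho_n=n_1n_2/n$.

Group $k$ has failure distribution $F_k$, cumulative hazard $\Lambda_k$, and censoring survival function $G_k$. Throughout, $F_k$ is continuous and strictly increasing on $[0,\infty)$ with $F_k(0)=0$, and $G_k$ is continuous with $G_k(0)=1$. Write $\bar F_k=1-F_k$ and
$$\tau=\sup\{t:G_1(t)G_2(t)>0\}\le\infty .$$

The null hypothesis is $F_1=F_2=F$, with cumulative hazard $\Lambda$. We consider the local alternatives
$$F_2=F,\qquad d\Lambda_1=(1+\epsilon_nh)\,d\Lambda,\qquad \epsilon_n\to0, \tag{1}$$
where $h$ is bounded and measurable. The null hypothesis is the case $\epsilon_n=0$. To first order, $F_1-F_2=\epsilon_nm$, where $m(t)=\bar F(t)H(t)$ and $H(t)=\int_0^th\,d\Lambda$. Probabilities under the null hypothesis and under (1) are denoted by $\mathrm{pr}_0$ and $\mathrm{pr}_1$.

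### 2.2 The Test Statistic

Let $\widetilde F_k$ and $\widehat G_k$ be the KM estimators of $F_k$ and $G_k$, and let $T_k^*$ be the largest observation in group $k$. Put $\gamma_k=\infty$ if $T_k^*$ is a failure time. Otherwise, let $\gamma_k$ be the largest observed failure time in the group. Let $\gamma=\min(\gamma_1,\gamma_2)$.

An ordered pair $(x,y)$ *generates* the interval $[a,b]=[x-|x-y|,\,x+|x-y|]$. Let $[a_{ij},b_{ij}]$ be generated by $(T_i,T_j)$. Call $(i,j)$ *admissible* if $i\ne j$, $\Delta_i=\Delta_j=1$ and $b_{ij}\le\gamma$. For such a pair, put
$$e_k=I(Y_i=k)+I(Y_j=k),\qquad n_k'=n_k-e_k,\qquad \widehat p_k=\frac{n_k\widetilde F_k[a_{ij},b_{ij}]-e_k}{n_k'} .$$
Let $S(i,j)$ be the Pearson or the log-likelihood ratio statistic of the table with entries $n_k'\widehat p_k$ and $n_k'(1-\widehat p_k)$, $k=1,2$. It is set to zero if a margin is zero. All results hold for both choices. With $N$ the number of admissible pairs,
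$$Q=\frac1N\sum_{(i,j)\text{ admissible}}S(i,j)$$
is the statistic of Gorfine et al. for two groups.

### 2.3 The Limiting Distribution

Let $\nu$ be the limiting law of an observed failure time, so that $d\nu\propto(\pi_1G_1+\pi_2G_2)\,dF$. Let $\mu$ be the law of the endpoints $(a,b)$ generated by two independent draws from $\nu$, conditional on $b<\tau$. For $0\le t<\tau$, define
$$\omega=\frac{G_1G_2}{\pi_1G_1+\pi_2G_2},\qquad \Gamma(t)=\int_0^t\frac{dF}{\bar F^2\omega},\qquad W(t)=\bar F(t)B\{\Gamma(t)\},$$
where $B$ is a standard Brownian motion. The functions $F$, $\Gamma$, $W$ and $m$ are zero on the negative axis. With $p=F(b)-F(a)$, put
$$\|\varphi\|^2=\int\frac{\{\varphi(b)-\varphi(a)\}^2}{p(1-p)}\,d\mu .$$
The behavior of $Q$ is decided by
$$\mathcal I=E\|W\|^2=\int\frac{\sigma^2(a,b)}{p(1-p)}\,d\mu,\qquad \sigma^2(a,b)=p^2\Gamma(a)+\bar F(b)^2\{\Gamma(b)-\Gamma(a)\}. \tag{2}$$

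If $\omega\equiv1$, then $\sigma^2=p(1-p)$. Since $\omega$ is nonincreasing, in general
$$1\le\frac{\sigma^2(a,b)}{p(1-p)}\le\frac1{\omega(b)} . \tag{3}$$
Thus $\mathcal I\ge1$, with equality only in the absence of censoring.

We have $dm=(h-H)\,dF$, where $h-H$ has mean zero and finite variance under $F$. Hence $\|m\|<\infty$ by the Cauchy–Schwarz inequality. The support of $\mu$ contains all $0\le a<b<\tau$, so $\|m\|>0$ unless $m$ vanishes on $[0,\tau)$.

**Theorem 1.** *Assume (1) with $\rho_n^{1/2}\epsilon_n\to\theta\in\mathbb R$.*

*(a) If $\mathcal I<\infty$, then $Q\to\|W+\theta m\|^2$ in distribution. For $\theta=0$, the limit is a sum of independent $\chi_1^2$ variables with nonnegative weights that add up to $\mathcal I$.*

*(b) If $\mathcal I=\infty$, then $Q\to\infty$ in probability under the null hypothesis. Moreover, for all constants $c_n$ and every $\delta>0$,*
$$\limsup_{n\to\infty}\big[\mathrm{pr}_1\{Q>(1+\delta)c_n\}-\mathrm{pr}_0(Q>c_n)\big]\le0 .$$

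When $\mathcal I=\infty$, therefore, raising a level-$\alpha$ critical value by any fixed percentage leaves limiting power at most $\alpha$, however large $\theta$ is. All proofs are given in the Supplementary Materials.

## 3 Censoring scenarios

### 3.1 Weibull Failure and Censoring Times

In the model of Koziol and Green (1976), $G_k=\bar F^{\beta_k}$, and the censoring rate of group $k$ is $\beta_k/(1+\beta_k)$.

**Corollary.** *Let $\bar F(t)=\exp(-t^q)$, $q>0$, and $G_k=\bar F^{\beta_k}$ with $0<\beta_1\le\beta_2$. Under the null hypothesis, $Q$ is bounded in probability if and only if*
$$\beta_2-1<\min\{\beta_1,\ 2^{-q}(1+\beta_1)\}.$$
*Under equal censoring, this says that the censoring rate is below $1/2+2^{-q-1}$.*

The threshold is 75% for exponential times and 62.5% for shape $q=2$. The factor $2^{-q}$ comes from the reflected endpoint $2T_i-T_j$. Unequal censoring can be more restrictive: with rates of 25% and 60%, $Q$ diverges for every shape.

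### 3.2 Finite Follow-up

Suppose that subjects enter a trial over time and are censored when it closes at calendar time $\tau$. Then $G_k(t)$ is the fraction enrolled by time $\tau-t$. This motivates the following condition.

**Condition A.** *We have $\tau<\infty$ and $n_k/n=\pi_k+O(n^{-1/2})$. On $[0,\tau]$, $F$ has a density $f$ and $G_k(t)=g_k(t)(\tau-t)^\kappa$. Here $\kappa>0$, and $f$, $g_1$, $g_2$ are positive and Lipschitz on $[0,\tau]$.*

A constant accrual rate gives $\kappa=1$. A rate that rises linearly from zero, as when centers open at a steady pace, gives $\kappa=2$.

Let $v$ be the density of $\nu$, and let $P$ be the probability that two draws from $\nu$ generate $b<\tau$. Define
$$w=\frac1{2P}\int_0^\tau\frac{v\{(a+\tau)/2\}\,v(a)}{\{F(\tau)-F(a)\}\{1-F(\tau)+F(a)\}}\,da,$$
$$\xi_k=\pi_kf(\tau)g_k(\tau),\qquad A=\pi_1\pi_2f(\tau)^2w,\qquad A'=A(\xi_1^{-1}+\xi_2^{-1}).$$

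For $\kappa>2$, let $\Pi_1,\Pi_2$ be independent Poisson processes on $(0,\infty)$ with intensities $\xi_kx^\kappa$. Let $\zeta$ be the larger of their two smallest points, and define the mean-square limit
$$U(s)=\lim_{L\to\infty}\int_{[s,L)}x^{-\kappa}\big(\xi_1^{-1}d\Pi_1-\xi_2^{-1}d\Pi_2\big).$$
Finally, let $\ell_n=(\log n)/3$. Put $s_n=\ell_n^{1/2}$ if $\kappa=2$, and $s_n=n^{(\kappa-2)/(\kappa+1)}$ if $\kappa>2$.

**Theorem 2.** *Assume Condition A. Then $\mathcal I<\infty$ if and only if $\kappa<2$. For $\kappa\ge2$, assume (1) with $\rho_n\epsilon_n^2/s_n\to\theta^2<\infty$.*

*(a) If $\kappa=2$, then $(Q-A'\ell_n)/s_n$ converges in distribution to a normal variable with mean $\theta^2\|m\|^2$ and variance $4A'^2$.*

*(b) If $\kappa>2$, then*
$$Q/s_n\to A\int_\zeta^\infty U(s)^2\,ds+\theta^2\|m\|^2$$
*in distribution, and the limit has no atoms.*

*In both cases, consider the test that rejects when $Q$ exceeds its exact null $1-\alpha$ quantile. Its power tends to $\alpha$ if $\theta=0$. The lower limit of its power tends to one as $\theta^2\|m\|^2\to\infty$.*

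Under Condition A, Theorems 1 and 2 thus give three regimes.

| | Null order of $Q$ | Normalized null limit | Detectable $\epsilon_n$ |
|---|---|---|---|
| $\kappa<2$ | $1$ | weighted chi-squared | $n^{-1/2}$ |
| $\kappa=2$ | $\log n$ | normal | $n^{-1/2}(\log n)^{1/4}$ |
| $\kappa>2$ | $n^{(\kappa-2)/(\kappa+1)}$ | Poisson functional | $n^{-3/(2\kappa+2)}$ |

In the last regime, an average of order $n^2$ tables is governed by the last few failures in the two groups.

### 3.3 A Robust Approach

Inequality (3) suggests multiplying each table statistic by an estimate of $\omega(b)$. This is the weight that Pepe and Fleming (1989) used to stabilize a linear KM statistic. Put
$$\widehat\omega(t)=\frac{n\widehat G_1(t-)\widehat G_2(t-)}{n_1\widehat G_1(t-)+n_2\widehat G_2(t-)}$$
for $t\le\min(T_1^*,T_2^*)$, and $\widehat\omega(t)=0$ afterwards. Define
$$Q_\omega=N^{-1}\sum\widehat\omega(b_{ij})S(i,j).$$
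Here and in the next display, the sum is over admissible pairs with $\widehat\omega(b_{ij})>0$.

We calibrate by simulating an estimated Gaussian limit, in the spirit of Lin, Wei and Ying (1993). Let $\widehat F=(n_1\widetilde F_1+n_2\widetilde F_2)/n$ and $\widehat\Gamma(t)=\int_0^t\widehat\omega^{-1}d\{(1-\widehat F)^{-1}\}$. Let $W^*=(1-\widehat F)B^*(\widehat\Gamma)$, where $B^*$ is a Brownian motion independent of the data. With $\widehat p=\widehat F[a_{ij},b_{ij}]$, put
$$Q^*=N^{-1}\sum\widehat\omega(b_{ij})\frac{\{W^*(b_{ij})-W^*(a_{ij}-)\}^2}{\widehat p(1-\widehat p)} .$$
The weighted test rejects when $Q_\omega$ exceeds the conditional $1-\alpha$ quantile of $Q^*$ given the data. Define $\|\cdot\|_\omega$ as $\|\cdot\|$, with $\omega(b)\,d\mu$ in place of $d\mu$.

**Theorem 3.** *Under the assumptions of Section 2.1, and whether or not $\mathcal I$ is finite, the following hold.*

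*(a) Under (1) with $\rho_n^{1/2}\epsilon_n\to\theta\in\mathbb R$, $Q_\omega\to\|W+\theta m\|_\omega^2$ in distribution, and $E\|W\|_\omega^2\le1$.*

*(b) In the setting of (a), the rejection probability of the weighted test tends to $\alpha$ if $\theta\|m\|=0$, and to a limit greater than $\alpha$ otherwise.*

*(c) The weighted test is consistent against fixed $F_1,F_2$ that differ at some $t<\tau$.*

## 4 Discussion and Conclusions

The two-sample KONP statistic has a sharp tolerance for censoring, given by the finiteness of (2). A low overall censoring rate does not guarantee it. Condition A with $\kappa\ge2$ is compatible with an arbitrarily small censoring rate, because $\kappa$ describes only the end of follow-up. The weighted statistic keeps the same tables and needs no condition on the censoring tails.

The results have several limitations. They are asymptotic, and we report no simulations, so the loss of power at ordinary sample sizes is not quantified. Outside Condition A, the loss of power is proved only with the factor $1+\delta$ of Theorem 1(b). We do not treat ties or more than two groups. Nor do we analyze the random critical values of the imputation–permutation procedure (Wang, Lagakos and Gray, 2010) that Gorfine et al. use.

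## References

Andersen PK, Borgan Ø, Gill RD, and Keiding N. *Statistical Models Based on Counting Processes.* Springer, 1993.

Chen K and Lo SH. On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Annals of Statistics*, 25:1050–1087, 1997.

del Barrio E, Giné E, and Utzet F. Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli*, 11:131–189, 2005.

Fernández T and Rivera N. Kaplan–Meier V- and U-statistics. *Electronic Journal of Statistics*, 14, 2020. arXiv:1810.04806.

Fernández T and Rivera N. A reproducing kernel Hilbert space log-rank test for the two-sample problem. *Scandinavian Journal of Statistics*, 48, 2021. arXiv:1904.05187.

Gill RD. Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics*, 11:49–58, 1983.

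Gorfine M, Schlesinger M, and Hsu L. $K$-sample omnibus non-proportional hazards tests based on right-censored data. *Statistical Methods in Medical Research*, 29, 2020. arXiv:1901.05739.

Heller R, Heller Y, and Gorfine M. A consistent multivariate test of association based on ranks of distances. *Biometrika*, 100:503–510, 2013.

Koziol JA and Green SB. A Cramér–von Mises statistic for randomly censored data. *Biometrika*, 63:465–474, 1976.

Lin DY, Wei LJ, and Ying Z. Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika*, 80:557–572, 1993.

Pan W, Tian Y, Wang X, and Zhang H. Ball divergence: nonparametric two sample test. *Annals of Statistics*, 46:1109–1137, 2018.

Pepe MS and Fleming TR. Weighted Kaplan–Meier statistics: a class of distance tests for censored survival data. *Biometrics*, 45:497–507, 1989.

Satten GA and Datta S. The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician*, 55:207–210, 2001.

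Wang JG. A note on the uniform consistency of the Kaplan–Meier estimator. *Annals of Statistics*, 15:1313–1316, 1987.

Wang R, Lagakos SW, and Gray RJ. Testing and interval estimation for two-sample survival comparisons with small sample sizes and unequal censoring. *Biostatistics*, 11:676–692, 2010.

## 5 Supplementary Materials

### Preliminary results

The letter $c$ denotes positive constants that may change from line to line, and $c_L$ may also depend on $L$. For a set $\mathcal D$ of intervals, $Q(\mathcal D)$ is the part of $Q$ contributed by intervals in $\mathcal D$. Put $p_k=F_k(b)-F_k(a)$.

Let $R_k(t)$ be the number at risk in group $k$, with $R_k^{-1}=0$ when $R_k=0$. Let $M_k$ be the martingale of the failure counting process. Define
$$Z_k(t)=\frac{1-\widetilde F_k(t)}{\bar F_k\{\min(t,T_k^*)\}},\qquad D_k=\bar F_k(1-Z_k).$$
Then $\widetilde F_k(t)-F_k(t)=D_k(t)$ for $t\le\gamma_k$. This includes the case $\gamma_k=\infty$, where $Z_k$ vanishes from $T_k^*$ onward. We use the following known facts.

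**(F1)** $Z_k(t)=1-\int_0^tZ_k(s-)R_k(s)^{-1}dM_k(s)$, and $d\langle Z_k\rangle=Z_k(t-)^2R_k^{-1}d\Lambda_k$ (Gill, 1983).

**(F2)** For $L\ge1$, $\sup Z_k\le L$ with probability at least $1-1/L$. Also, $R_k\ge n_k\bar F_kG_k/L$ on $[0,T_k^*]$ with probability at least $1-Le^{1-L}$ (Gill, 1983). Let $\Omega_L$ be the event that both bounds hold in both groups.

**(F3)** For fixed distributions, $\sup_{t\le T_k^*}|\widetilde F_k-F_k|\to0$ in probability (Wang, 1987). Hence $\sup|D_k|\to0$ in probability.

**(F4)** The KM mass of a failure at $T_l$ in group $k$ is $\{n_k\widehat G_k(T_l-)\}^{-1}\ge1/n_k$ (Satten and Datta, 2001). If $T_k^*$ is censored, the same formula at $T_k^*$ gives the unassigned mass, which we place at infinity. In particular, $0\le\widehat p_k\le1$.

**(F5)** If $\rho_n^{1/2}\epsilon_n\to\theta$, then $\rho_n^{1/2}(\widetilde F_1-\widetilde F_2)$ converges weakly to $W+\theta m$ on $[0,t]$ for each $t<\tau$. This follows from Andersen et al. (1993, Section IV.3) and Le Cam's third lemma. The family (1) is differentiable in quadratic mean with score $\Delta h(T)-H(T)$, so these alternatives are contiguous to the null hypothesis.

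For $x,y\in[0,1]$, let $d^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. This squared Hellinger distance satisfies
$$d^2(x,y)\le2|x-y|,\qquad d^2(x,y)\le\frac{(x-y)^2}{y(1-y)} . \tag{4}$$
The first lemma controls the random denominators. Write $S[x_1,x_2]$ for the table statistic with proportions $x_1,x_2$ in place of $\widehat p_1,\widehat p_2$.

**Lemma 1.** *For all large $n$ and all $x_k,y_k\in[0,1]$,*
$$\big|S[x_1,x_2]^{1/2}-S[y_1,y_2]^{1/2}\big|\le cn^{1/2}\{d(x_1,y_1)+d(x_2,y_2)\}.$$

*Proof.* Let $\varpi_k=n_k'/(n-2)$ and $\bar x=\varpi_1x_1+\varpi_2x_2$. Then
$$S[x_1,x_2]=(n-2)\{\phi(x_1,x_2)+\phi(1-x_1,1-x_2)\},$$
where $\phi=\varpi_1\varpi_2(x_1-x_2)^2/\bar x$ or $\phi=2\sum_k\varpi_kx_k\log(x_k/\bar x)$.

Consider $\phi(z_1^2,z_2^2)$ on the closed unit quarter-circle. Away from the diagonal, it is positive and continuously differentiable. Near the diagonal, it equals $(z_1-z_2)^2$ times a smooth positive function. Its square root is therefore Lipschitz on the quarter-circle, uniformly for $\varpi_1$ bounded away from 0 and 1. The square root is homogeneous of degree one, so it is Lipschitz on the whole quadrant. The triangle inequality in $\mathbb R^2$ gives the result. ∎

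The second lemma handles the dependence between the intervals and the KM estimators. Call an admissible pair *ordinary* if neither member is the largest observation of its group. Let $\mu_F$ be the law of the interval generated by two independent draws from $F$.

**Lemma 2.** *Let $\chi_n(a,b)\in[0,1]$ be nonrandom measurable functions that vanish for $b\ge\tau$. Under the null hypothesis, and also under (1) with Condition A,*
$$\frac1n\sum_{(i,j)\text{ ordinary}}\chi_n(a_{ij},b_{ij})\,d^2(\widehat p_k,p_k)=O_p\Big\{\int\chi_n\frac{\sigma^2}{p(1-p)}\,d\mu+\int\chi_n\,d\mu_F\Big\}.$$

*Proof.* Work on $\Omega_L$ and fix an ordinary pair. A superscript $-$ denotes a quantity computed after deleting $i$ and $j$.

Deleting failures cannot increase $n_k$ or $\widehat G_k$. By (F4), no remaining KM mass decreases. Thus $\widetilde F_k[a,b]$ and $\widetilde F_k^-[a,b]$ differ by at most the total deleted mass. The mass of a failure at $t$ is $\{1-\widetilde F_k(t-)\}/R_k(t)\le L^2/\{n_kG_k(t)\}$. Also $|\widehat p_k-\widetilde F_k[a,b]|\le2/n_k'$. Therefore, by (4),
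$$n\,d^2(\widehat p_k,p_k)\le\frac{c_L}{G_{Y_i}(T_i)}+\frac{c_L}{G_{Y_j}(T_j)}+\frac{2n\{D_k^-(b)-D_k^-(a-)\}^2}{p_k(1-p_k)} . \tag{5}$$
Here $\widetilde F_k^--F_k=D_k^-$ up to $b$, because the largest observation has not been deleted.

On $[0,T_k^*]$ we have $R_k^-\ge R_k/3$. Deletion removes at most two factors from the product-limit formula, each at least $1/2$, and does not increase the others. So $Z_k^-\le4Z_k$.

Define $Z^\circ$ by the integral (F1) for the reduced sample, with the integrand set to zero unless $Z_k^-(s-)\le4L$ and $R_k^-(s)\ge n_k\bar F_k(s)G_k(s)/(3L)$. For an ordinary pair, $Z^\circ=Z_k^-$ on $\Omega_L$. The martingale $Z^\circ$ is defined for every sample, is independent of observations $i$ and $j$, and satisfies
$$d\langle Z^\circ\rangle\le\frac{48L^3\,dF_k}{n_k\bar F_k^2G_k}\le\frac{c_L}{n}\,d\Gamma\qquad\text{on }[0,\tau).$$
Under Condition A, the last step uses that $dF_1/dF$ and $\bar F_1/\bar F$ tend to one uniformly on $[0,\tau]$.

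With $D^\circ=\bar F_k(1-Z^\circ)$,
$$D^\circ(b)-D^\circ(a)=\bar F_k(b)\{Z^\circ(a)-Z^\circ(b)\}-p_k\{1-Z^\circ(a)\},$$
and the two terms are orthogonal. Replace $D_k^-$ by $D^\circ$ in (5). Given observations $i$ and $j$, the last term of (5) then has mean at most $c_L\sigma^2/\{p(1-p)\}$.

Multiply by $\Delta_i\Delta_j\chi_n$ and take expectations. The last term contributes at most $c_L\int\chi_n\sigma^2\{p(1-p)\}^{-1}d\mu$. The first two contribute at most $c_L\int\chi_n\,d\mu_F$, since an observed failure in group $k$ has subdistribution $G_k\,dF_k$. Sum over pairs, apply Markov's inequality, and let $L\to\infty$. ∎

### Proof of Theorem 1

Both groups have failures beyond any fixed $t<\tau$ with probability tending to one. If $\tau<\infty$, consider a group with $G_k(\tau)=0$. Since $\bar F(\tau)>0$, (F3) shows that its largest observation is censored with probability tending to one, and then $\gamma<\tau$. Hence $\gamma\to\tau$ in probability, and with probability tending to one all admissible pairs have $b_{ij}<\tau$.

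By the law of large numbers for U-statistics, $N/n^2$ tends to a constant $N_0>0$, and the empirical law of the admissible intervals converges weakly to $\mu$, both in probability. These statements also hold under contiguous alternatives.

Let $t_\eta<\tau$ increase to $\tau$ as $\eta\downarrow0$, and put $\mathcal K_\eta=\{b\le t_\eta,\ p\ge\eta\}$. Its boundary is $\mu$-null, and $p(1-p)$ is bounded away from zero on it. By Taylor expansion, uniformly on $\mathcal K_\eta$,
$$S(i,j)=\frac{\rho_n(\widetilde F_1[a,b]-\widetilde F_2[a,b])^2}{p(1-p)}+o_p(1).$$
By (F5), $Q(\mathcal K_\eta)$ converges in distribution to $\|W+\theta m\|^2$ with the integral restricted to $\mathcal K_\eta$.

*Part (a).* Assume first the null hypothesis. At most $4n$ admissible pairs are not ordinary. By Lemma 1, (4) and (F3), they satisfy $S(i,j)\le cn|\widehat p_1-\widehat p_2|=o_p(n)$ uniformly. They therefore contribute $o_p(1)$ to $Q$.

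For the other pairs, Lemma 1 gives $S(i,j)\le cn\sum_kd^2(\widehat p_k,p)$. Since $\mathcal I<\infty$, Lemma 2 shows that $Q(\mathcal K_{\eta_n}^c)=o_p(1)$ for every sequence $\eta_n\to0$. Contiguity carries this over to the alternative, and the convergence follows. The form of the null limit is the Karhunen–Loève expansion of a Gaussian element of $L^2(\mu)$.

*Part (b), divergence.* The null limit of $Q(\mathcal K_\eta)$ is a weighted chi-squared variable, whose weights $\lambda_l$ add up to the integral (2) over $\mathcal K_\eta$. Its Laplace transform at one is
$$\prod_l(1+2\lambda_l)^{-1/2}\le\Big(1+2\sum_l\lambda_l\Big)^{-1/2},$$
which tends to zero as $\eta\to0$. Since $Q\ge Q(\mathcal K_\eta)$, we have $Q\to\infty$ in probability.

*Part (b), power.* Let $P_0$ be the null law of $(T,\Delta)$ in group 1. The score in (F5) can be approximated in $L^2(P_0)$ by a bounded function $\psi$ with mean zero that vanishes for $T>t_0$, where $G_1(t_0)>0$. Replace the alternative law of group 1 by $(1+\epsilon_n\psi)\,dP_0$. By differentiability in quadratic mean, the upper limit of the total variation distance between the two sample laws is at most a constant times the approximation error. It therefore suffices to treat this simpler alternative.

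Couple the null and alternative observations of group 1 maximally, one by one, and leave group 2 unchanged. Given either sample, observations are changed independently, each with probability at most $cn^{-1/2}$. A changed observation is at most $t_0$ in both samples. With probability tending to one, $\gamma$ is the same in both. Primes below refer to the alternative sample.

Both versions of $\widehat G_1$ are within $O_p(n^{-1/2})$ of $G_1$ on $[0,t_0]$, the second by contiguity. Their product-limit factors after $t_0$ coincide. By (F4), the KM masses of unchanged observations agree up to a factor $1+O_p(n^{-1/2})$, uniformly.

Fix an admissible pair of unchanged observations and one of its two cells for group 1. In either sample, let $J$ be the number of failures other than $i,j$ in that cell, and let $K$ be the number of these that are changed. The cell entry is at least $J$, and each changed failure contributes at most $1/\widehat G_1(t_0)$ to it. Dropping those contributions alters the square root of the entry by at most $O_p(1)K/J^{1/2}$, where $0/0=0$. Given the sample, $K^2/J$ has bounded mean.

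What remains of the two entries has the form $z-e$ and $z'-e$. Both are nonnegative, $e\le2$, $z\le n$, and $z'/z=1+O_p(n^{-1/2})$. Treating $z\le4$ and $z>4$ separately shows that their square roots differ by $O_p(1)$, uniformly. Lemma 1 now gives
$$\sum\{S(i,j)^{1/2}-S'(i,j)^{1/2}\}^2=O_p(n^2),$$
where the sum is over admissible pairs of unchanged observations.

Given the null sample, the pairs that contain a changed observation contribute at most $cn^{-1/2}Q$ to $Q$ in mean. The same holds for $Q'$ given the alternative sample. Also $N'/N\to1$. By Minkowski's inequality,
$$Q'^{1/2}=\{1+o_p(1)\}Q^{1/2}+O_p(1).$$
Since $Q\to\infty$, it follows that $Q'/Q\to1$ in probability, which proves the claim. ∎

### Proof of the Corollary

Whenever $\nu$ has a density $v$, a change of variables shows that $\mu$ has density
$$(2P)^{-1}\,v\{(a+b)/2\}\,\{v(a)+v(b)\},\qquad |a|<b<\tau, \tag{6}$$
with $v=0$ on the negative axis. In the present model $\tau=\infty$, $d\nu\asymp\bar F^{\beta_1}dF$, and $\bar F^{\beta_2}\le\omega\le c\bar F^{\beta_2}$. By Theorem 1, we need only decide when $\mathcal I<\infty$. Let $(x,y)$ be the generating pair.

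*Sufficiency.* If $x<y$, then $b=y$, and (3) bounds the integrand of (2) by $\bar F(y)^{-\beta_2}$. This is $\nu$-integrable because $\beta_2-1<\beta_1$.

If $x>y$, then $a=y$ and $b\le2x$. We have $\Gamma(a)\le F(a)/\{\bar F(a)\omega(a)\}$ and $\Gamma(b)-\Gamma(a)\le p/\{\bar F(a)\bar F(b)\omega(b)\}$. Therefore
$$\frac{\sigma^2}{p(1-p)}\le\bar F(y)^{-\beta_2}+\frac{\bar F(b)^{1-\beta_2}}{\bar F(y)(1-p)} .$$
For $0<\eta<1$, $1-p=F(y)+\bar F(b)\ge F(y)^{1-\eta}\bar F(b)^\eta$. The last term is thus at most
$$\max\{1,\bar F(x)^{2^q(1-\beta_2-\eta)}\}\;\frac{F(y)^{\eta-1}}{\bar F(y)} .$$
For small $\eta$, both factors are $\nu$-integrable, because $2^q(\beta_2-1)<1+\beta_1$ and $\beta_1>0$.

*Necessity.* If $x\le1$ and $y\ge2$, then $a\le0$, and the integrand is at least $\bar F(y)\Gamma(y)\ge c\bar F(y)^{-\beta_2}$. So $\mathcal I=\infty$ if $\beta_2-1\ge\beta_1$.

Next take $b$ large and $0<a\le a_0=\min(1,b^{1-q})$. Then $\{(a+b)/2\}^q=2^{-q}b^q+O(1)$ and $\sigma^2\ge c\bar F(b)^{1-\beta_2}$. Also
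$$\int_0^{a_0}\frac{dF(a)}{F(a)+\bar F(b)}=\log\Big\{1+\frac{F(a_0)}{\bar F(b)}\Big\}\ge1 .$$
By (6), for some $b_0$,
$$\mathcal I\ge c\int_{b_0}^\infty b^{q-1}\exp\big[\{\beta_2-1-2^{-q}(1+\beta_1)\}b^q\big]\,db .$$
This is infinite if $\beta_2-1\ge2^{-q}(1+\beta_1)$. ∎

### Proof of Theorem 2

Write $r=\tau-a$ and $u=\tau-b$. For functions of one time variable $t$, write $u=\tau-t$.

*Step 1: the threshold.* The density (6) is at most $cr^{2\kappa}$, and $1-p\ge\bar F(\tau)$. Let $\kappa'=\max(\kappa,3/2)$.

If $r\le2u$ or $u\ge\tau/4$, then (3) gives $\sigma^2/\{p(1-p)\}\le cu^{-\kappa'}\le cu^{1-\kappa'}/r$. Otherwise $p\ge cr$ and $\sigma^2\le\Gamma(b)\le cu^{1-\kappa'}$, which gives the same bound. Hence
$$\frac{\sigma^2}{p(1-p)}\,d\mu\le c\,r^{2\kappa-1}u^{1-\kappa'}\,dr\,du, \tag{7}$$
and $\mathcal I<\infty$ for $\kappa<2$.

For $\kappa\ge2$, take $0<a<\tau/2$ and $b>3\tau/4$. There the density (6) is bounded below and $\sigma^2\ge cu^{1-\kappa}$, so $\mathcal I=\infty$.

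From now on $\kappa\ge2$. Put
$$\delta_n=n^{-1/(\kappa+1)},\qquad \eta=(\log n)^{-2},\qquad J_n=\int_{\delta_n}^\tau u^{1-\kappa}du,\qquad V=\rho_n^{1/2}(Z_2-Z_1).$$
If $\kappa=2$, then $J_n\asymp\ell_n$. If $\kappa>2$, then $J_n\asymp s_n=n\delta_n^3$. In both cases $\epsilon_n=o(\delta_n)$, and both $\eta J_n$ and $\int_\eta^\tau u^{1-\kappa}du$ are $o(s_n)$.

*Step 2: the end of follow-up.* Let $\Pi_{kn}$ be the point process of the values $(\tau-T_i)/\delta_n$ over the failures in group $k$. Its intensity tends to $\xi_kx^\kappa$, uniformly on bounded sets. So $(\Pi_{1n},\Pi_{2n})$ converges in distribution to $(\Pi_1,\Pi_2)$.

For each $L$, the number of observations of group $k$ beyond $\tau-\delta_n/L$ tends to infinity. The probability that any of them is a failure is $O(L^{-\kappa-1})$. Consequently, both largest observations are censored with probability tending to one. All admissible pairs are then ordinary, and $(\tau-\gamma)/\delta_n\to\zeta$ jointly with the point processes. Since $\zeta>0$, in proving bounds in probability we may assume that $\gamma\le\tau-\delta_n/L$ for a fixed $L$.

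We have $Z_k\le1/\bar F_k(\tau)$, and the binomial variable $R_k$ satisfies $ER_k^{-1}\le2/(n_k\bar F_kG_k)$. By (F1) and Doob's inequality,
$$E\sup_{s\le t}\{1-Z_k(s)\}^2\le cn^{-1}u^{1-\kappa}. \tag{8}$$
This gives
$$\sup_{t\le\tau-\delta_n/L}|1-Z_k|=O_p(\delta_n),\qquad \int_0^\gamma V^2dt=O_p(J_n),\qquad \sup_{t<\tau}u^{\kappa/2-1/4}|V(t)|=O_p(1), \tag{9}$$
where the last bound follows by summing (8) over dyadic values of $u$. Doob's inequality for the martingale $R_k(t+)/\{n_k\bar F_k(t)G_k(t)\}$ gives
$$\sup_{t\le\tau-\delta_n/L}\Big|\frac{R_k}{n_k\bar F_kG_k}-1\Big|=O_p(\delta_n^{1/2}). \tag{10}$$

*Step 3: the tables that carry the signal.* Let $\mathcal E=\{u\le\eta,\ r>2\eta\}$. Apply Lemma 2 to the indicator of $\mathcal E^c\cap\{u\ge\delta_n/L\}$. By (7), the quantity in braces in that lemma is at most
$$c_L\Big(1+\int_\eta^\tau u^{1-\kappa}du+\eta^{2\kappa}J_n\Big)=o(s_n).$$
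By Lemma 1 and Minkowski's inequality, replacing each $S(i,j)$ by $S[p_1,p_2]$ changes $Q(\mathcal E^c)^{1/2}$ by $o_p(s_n^{1/2})$.

Uniformly in $b<\tau$, we have $p_1-p_2=\epsilon_n\{m(b)-m(a)\}+O(\epsilon_n^2p)$ and $|m(b)-m(a)|\le cp$. Hence, uniformly,
$$S[p_1,p_2]=\rho_n\epsilon_n^2\Big[\frac{\{m(b)-m(a)\}^2}{p(1-p)}+o(1)\Big],$$
and the fraction is bounded. Since $\mu(\mathcal E)\to0$, the law of large numbers gives
$$Q(\mathcal E^c)=s_n\{\theta^2\|m\|^2+o_p(1)\}. \tag{11}$$

*Step 4: the tables that carry the noise.* On $\mathcal E$ we have $p\ge cr\ge c\eta$, and $\widehat p_k=p+O_p(\delta_n)$ by (9). Uniformly over admissible pairs in $\mathcal E$, Taylor expansion gives
$$S(i,j)=\{1+O_p(\eta)\}\frac{\{\bar F(b)V(b)+\varepsilon_{ij}\}^2}{p(1-p)},$$
where
$$|\varepsilon_{ij}|\le|V(a-)|+c(1+n^{1/2}|\epsilon_n|)\le O_p(s_n^{1/2})\,r^{-\kappa/2}.$$
Since $\int_{\mathcal E}r^{-\kappa-1}d\mu\le c\eta$, Markov's inequality gives
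$$N^{-1}\sum_{\mathcal E}\frac{\varepsilon_{ij}^2}{p(1-p)}=O_p(\eta s_n). \tag{12}$$

For the main term, define
$$\Psi_n(t)=n^{-2}\sum_{i\ne j}\frac{\Delta_i\Delta_jI\{(a_{ij},b_{ij})\in\mathcal E,\ b_{ij}\le t\}}{p(1-p)},\qquad t<\tau .$$
The summands have bounded second moments, because $\int r^{-2}d\mu<\infty$. Split the ordered pairs into at most $2n$ classes, each consisting of disjoint pairs. Within a class the terms are independent. Symmetrization and Doob's inequality bound the expected supremum of the centered class sum by $cn^{1/2}$. Hence
$$\sup_t|\Psi_n(t)-E\Psi_n(t)|=O_p(n^{-1/2}).$$
The same argument for the unweighted count of all pairs, together with Step 2, gives $N/n^2=N_0+O_p(\delta_n)$.

The function $E\Psi_n$ has density $N_0w+O(\eta)$ on $(\tau-\eta,\tau)$. To see this, use (6). The term containing $v(b)$ contributes $O(\eta^\kappa)$. The function $v\{(a+b)/2\}v(a)/\{p(1-p)\}$ is Lipschitz in $b$ on $\mathcal E$, with constant at most $cr^{\kappa-2}\le c$. The range $r\le2\eta$ contributes $O(\eta^{2\kappa})$ to $w$. Finally, $\epsilon_n$ and $n_k/n-\pi_k$ are $o(\eta)$.

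By (F1), the total variation measure of $V$ satisfies $E|dV|\le cn^{1/2}dt$. Integration by parts and the last bound in (9) yield
$$\int_{\tau-\eta}^\gamma V^2\,d(\Psi_n-E\Psi_n)=O_p\Big(n^{-1/2}\delta_n^{1/2-\kappa}+\int_{\delta_n/L}^\eta u^{1/4-\kappa/2}du\Big).$$
For $\kappa=2$, both terms are bounded. For $\kappa>2$, they are $s_n^{1/2}$ and $O(\eta^{1/4}s_n)$. In either case the right-hand side is $o_p(s_n)$.

By (9), (12) and the Cauchy–Schwarz inequality, the cross term involving $\varepsilon_{ij}$ is $O_p\{(\eta s_nJ_n)^{1/2}\}=o_p(s_n)$. The relative errors $O_p(\eta)$ cost $O_p(\eta J_n)=o_p(s_n)$. By (8), $\int_0^{\tau-\eta}V^2dt=o_p(s_n)$. Combining these facts with (11),
$$Q=w\bar F(\tau)^2\int_0^\gamma V(t)^2\,dt+s_n\theta^2\|m\|^2+o_p(s_n). \tag{13}$$

*Step 5: the case $\kappa=2$.* Let $t_n=\tau-\delta_n$. By (8) and Step 2, replacing $\gamma$ by $t_n$ in (13) costs $O_p(1)$. By (F1), (9) and (10), uniformly on $[0,t_n]$,
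$$d\langle V\rangle=\{1+O_p(\delta_n^{1/2})\}\{\varsigma+O(u)\}\,u^{-2}dt,\qquad \varsigma=\frac{A'}{w\bar F(\tau)^2}.$$
Moreover, a failure at $t$ would cause a jump in $V$ of predictable size at most $O_p(n^{-1/2})u^{-2}$.

Integration by parts gives
$$\int_0^{t_n}V^2dt=-\delta_nV(t_n)^2+\int_0^{t_n}u\,d[V]+\mathcal M,\qquad \mathcal M=2\int_0^{t_n}uV(t-)\,dV. \tag{14}$$
The first term on the right is $O_p(1)$ by (8). The martingale $\int u\,d([V]-\langle V\rangle)$ has predictable variation $O_p(n^{-1})\int_{\delta_n}^\tau u^{-4}du=O_p(1)$. By Lenglart's inequality, the second term is therefore $\varsigma\ell_n+O_p(1)$.

Since $\int_0^{t_n}uV^2dt=O_p(1)$,
$$\langle\mathcal M\rangle=4\varsigma\{1+o_p(1)\}\int_0^{t_n}V^2dt+O_p(1).$$
By (9), this is $O_p(\ell_n)$, so $\mathcal M=O_p(\ell_n^{1/2})$. Then (14) gives $\ell_n^{-1}\int_0^{t_n}V^2dt\to\varsigma$, and hence $\langle\mathcal M\rangle/\ell_n\to4\varsigma^2$ in probability.

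The possible jumps of $\mathcal M$ have predictable size at most $O_p(n^{-1/2})\delta_n^{-1}\sup_{t\le t_n}|V|=O_p(1)$. Thus the Lindeberg condition holds for $\mathcal M/\ell_n^{1/2}$. By the martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1), $\mathcal M/\ell_n^{1/2}$ is asymptotically normal with mean zero and variance $4\varsigma^2$. With (13), this proves (a).

*Step 6: the case $\kappa>2$.* Fix $L$. By (F1), (9) and (10), uniformly in $1/L\le s\le L$,
$$\frac{Z_k(\tau-L\delta_n)-Z_k(\tau-s\delta_n)}{\delta_n}=\frac{f(\tau)}{\bar F(\tau)}\Big\{\int_{[s,L)}\frac{d\Pi_{kn}(x)}{\xi_kx^\kappa}-(L-s)\Big\}+o_p(1).$$
The terms $L-s$ cancel in $V$.

By (8), the rescaled process $V(\tau-s\delta_n)/(\rho_n^{1/2}\delta_n)$ has second moment at most $cs^{1-\kappa}$. Discard this process for $s>L$, and subtract its value at $L$ for $s\le L$. The resulting error has expected squared $L^2(ds)$ norm $O(L^{2-\kappa})$. The same bound holds for $U$. Letting $n\to\infty$ and then $L\to\infty$, Step 2 gives
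$$\frac{\bar F(\tau)^2}{n\delta_n^3}\int_0^\gamma V^2dt\to\pi_1\pi_2f(\tau)^2\int_\zeta^\infty U(s)^2ds$$
in distribution. With (13), this is the limit in (b).

It remains to exclude atoms. Almost surely, there is a rational $x>\zeta$ such that neither Poisson process has a point in $(\zeta,x)$. For such an $x$,
$$\int_\zeta^\infty U^2ds=(x-\zeta)U(x)^2+\int_x^\infty U^2ds .$$
For fixed $x$, $U(x)$ is infinitely divisible with infinite Lévy measure, so it is nonzero almost surely. The event $\{\zeta<x\}$, and the value of $\zeta$ on it, are determined by the points below $x$. These points are independent of $U$ on $[x,\infty)$, and $\zeta$ has no atoms. So on $\{\zeta<x\}$ the right-hand side takes any given value with probability zero. A union over rational $x$ completes (b).

Finally, if $\theta=0$, the normalized statistic has the same continuous limit law under the null hypothesis and under (1). The distribution functions then converge uniformly, so the power tends to $\alpha$. In general, the normalized null quantiles are bounded and the limit is shifted by $\theta^2\|m\|^2$. This gives the last assertion. ∎

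### Proof of Theorem 3

*Part (a).* Inequality (3) gives $E\|W\|_\omega^2\le1$. The first bound in (F2), applied to the censoring times, gives $\sup_{t<\tau}\widehat\omega(t)/\omega(t)=O_p(1)$. Also $\widehat\omega\to\omega$ uniformly on $[0,t_\eta]$, in probability. The proof of Theorem 1(a) now applies, with $\chi_n=\omega(b)I(\mathcal K_{\eta_n}^c,\ b<\tau)$ in Lemma 2. By (3), the first integral in that lemma is at most $\mu(\mathcal K_{\eta_n}^c)\to0$, and the second also tends to zero.

*Part (b).* Let $x=1-\widehat F(a-)$ and $y=1-\widehat F(b)$, so that $\widehat p=x-y$. If $\widehat\omega(b)>0$, then $y>0$. Since $\widehat\omega$ is nonincreasing,
$$\widehat\omega(b)\,\mathrm{var}\{W^*(b)-W^*(a-)\mid\text{data}\}\le\widehat p^2\Big(\frac1x-1\Big)+y^2\Big(\frac1y-\frac1x\Big)=\widehat p(1-\widehat p).$$
So every summand of $Q^*$ has conditional mean at most one. In particular, the part of $Q^*$ outside $\mathcal K_\eta$ has conditional mean at most $\mu(\mathcal K_\eta^c)+o_p(1)$.

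On $[0,t_\eta]$, the estimators $\widehat F$, $\widehat\omega$ and $\widehat\Gamma$ converge uniformly in probability to $F$, $\omega$ and $\Gamma$. By continuity of $B^*$, it follows that $Q^*\to\|\bar FB^*(\Gamma)\|_\omega^2$ in joint probability. This limit is independent of the data and has the law of $\|W\|_\omega^2$. That law is a nondegenerate weighted chi-squared law, whose distribution function is continuous and strictly increasing on $(0,\infty)$. The critical value therefore converges in probability to its $1-\alpha$ quantile.

In the Karhunen–Loève expansion, a shift with $\theta\|m\|_\omega\ne0$ makes at least one component noncentral or adds a positive constant. Either strictly increases the probability of exceeding that quantile. Since $\omega>0$ on $[0,\tau)$, we have $\|m\|_\omega>0$ if and only if $\|m\|>0$. Together with (a), this proves (b).

*Part (c).* The bound $E(Q^*\mid\text{data})\le1$ holds under every alternative, so the critical value is at most $1/\alpha$. By continuity, $p_1\ne p_2$ throughout some compact rectangle with nonempty interior in $\{0<a<b<\tau\}$. A positive limiting fraction of the admissible intervals falls in this rectangle. With probability tending to one, $\widehat\omega(b_{ij})S(i,j)\ge cn$ uniformly there. Hence $Q_\omega\to\infty$ in probability. ∎
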